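\documentclass[a4paper,conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Super-resolution beyond the minimax limit \\ via integer superset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When up to $\ell$ spikes on a grid share a Rayleigh length of $F$ grid steps, recovering them from low frequencies requires noise of order $F^{-(2\ell-1)}$ in the worst case. We show that this exponent comes from exceptional amplitudes. For every arrangement of the spikes, in every dimension, and for real amplitudes drawn from bounded densities, the support is recovered exactly at noise $F^{-\ell}$ up to logarithms. The exponent $\ell$ is optimal. More generally, we determine the threshold up to logarithms for every ratio of spike separation to grid step. A selection and pruning algorithm, based on the integer near-null vectors of a Hankel matrix, attains the exponent $\ell$ in polynomial time for each fixed $\ell$. With lattice reduction it attains an exponent below $\sqrt2\,\ell$ in time that is also polynomial in $\ell$ and $\log F$.
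\end{abstract}

\section{Introduction}

Let $x$ be a real vector on the periodic grid $(\Z/n\Z)^d$, with support $T$ of size $k$. We wish to find it from the noisy low frequencies
\begin{equation}\label{eq:model}
y=Ax+e,\qquad (Ax)_j=\sum_t x_t\,e^{2\pi i\, j\cdot t/n},\qquad j\in\Z^d,\quad |j|<m,
\end{equation}
where $|\cdot|$ is the maximum norm. The ratio $F=n/m$ is the Rayleigh length in grid steps, also called the super-resolution factor. The difficulty of the problem depends on $F$ and on the largest number $\ell$ of spikes that lie close together on this scale.

Isolated spikes can be found by convex optimization \cite{CFG}. For clustered spikes the usual tools are MUSIC \cite{Schmidt}, the matrix pencil method \cite{HS} and ESPRIT \cite{LLF}. Demanet, Needell and Nguyen \cite{DNN} proposed to test the grid atoms directly against the range of a Hankel matrix, and then to prune the resulting superset of $T$. In several of their experiments this outperformed the matrix pencil method, whose eigenvalue computation makes no use of the grid. This raises the question of how much stability the grid can provide.

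The existing theory suggests that it provides none. Following Donoho \cite{Donoho}, Demanet and Nguyen \cite{DN} showed that the minimax noise amplification on the grid is of order $F^{2k-1}$; see also \cite{LL}. For separated clusters of at most $\ell$ spikes it is $F^{2\ell-1}$, by \cite{BDGY} in one dimension and by Diab and Batenkov \cite{DB} in higher dimensions. The same exponent holds off the grid: locating spikes $\Delta$ Rayleigh lengths apart to within a fraction of their separation requires noise of order $\Delta^{2\ell-1}$ \cite{BGY,LZ}. Smaller exponents are known when the signal has additional diversity. Nodes in general position in dimension $d\ge2$ are better conditioned \cite{DB}, and uniformly random complex phases lower the off-grid exponent to about $3\ell/2$ \cite{WLJC}. Neither effect is present for real spikes on a line. The possibility that large sets of sparse vectors enjoy much better rates is mentioned in \cite{DN}.

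We prove that the grid nearly halves the exponent, for every arrangement of the spikes and for most real amplitudes.
\begin{itemize}
\item If the amplitudes are independent with bounded densities, the support is recovered exactly under adversarial noise of size $F^{-\ell}$, up to logarithms (Theorem \ref{thm:upper}). The amplitude error is then of order $F^{\ell-1}$ times the noise, as if the support had been given. Almost every amplitude vector achieves the exponent $\ell+\frac12$ on all supports simultaneously (Theorem \ref{thm:uniform}).
\item The grid may be much finer than the separation. For spikes at least $N=\Delta F$ grid steps apart, the threshold is
\begin{equation}\label{eq:star}
\eps_*=\max_{s\in\{1,\dots,\ell\}}\ \Delta^{\ell+(s-1)/2}\,N^{-\ell/s},
\end{equation}
again up to logarithms, and no estimator does better (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item An integer version of superset selection and pruning reaches the exponent $\ell$ in polynomial time for each fixed $\ell$. It reaches an exponent below $\sqrt2\,\ell$ in time polynomial in $\ell$, $\log n$ and the size of the input (Theorem \ref{thm:alg}).
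\end{itemize}

The reason is arithmetic. A rival support is the zero set of an integer polynomial $q$, and it fits the data only if $\sum_t x_tq(t)$ is small. This is an approximate integer relation among the amplitudes. The binomial amplitudes in the minimax examples satisfy such relations, and typical amplitudes do not.

Several ingredients have precedents. In noiseless problems, almost every signal is known to need fewer measurements than the worst one \cite{WZ,Baron}. Our union bounds follow the convergence half of the Khintchine--Groshev theorem \cite{Spr}. Lattice reduction \cite{LLL} combined with a count of spurious short vectors was used for subset sums in \cite{Frieze}. Lattice methods have since been applied to regression \cite{GKZ} and to partial Fourier data \cite{LV} when the unknown \emph{amplitudes} are discrete. Here the amplitudes are continuous, and the integer unknown is the annihilating polynomial.

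\section{Local moment identification}

Throughout, $m\ge3$ and $F\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and $\ell$. Vectors and sets on $(\Z/n\Z)^d$ are identified with their periodic extensions to $\Z^d$, and the size of a support is counted over one period. For a polynomial $p$, we write $\norm p$ for the sum of the absolute values of its coefficients.

A set is \emph{$(\ell,R)$-regular} if every closed cube of side $RF$ contains at most $\ell$ of its points. This is a form of Donoho's Rayleigh regularity. It covers any number of clusters of at most $\ell$ points at mutual distances greater than $RF$. When $m>R$, \emph{every} set of $k$ points is $(k,R)$-regular. A set is \emph{$N$-separated} if distinct points are at distance at least $N$. We take $N$ to be an integer with $1\le N\le F$ and put $\Delta=N/F$. Every set is $1$-separated.

Noise is measured by
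\[
\norm e_*=m^{-d}\sup_{\theta\in\R^d}\Big|\sum_{|j|<m}e_j\,e^{-2\pi i\,j\cdot\theta}\Big|.
\]
This is at most $2^d$ times the root mean square of the $e_j$. For white Gaussian noise of variance $\sigma^2$ it is $O(\sigma m^{-d/2}\sqrt{\log m})$ with high probability.

Let $g$ be a continuous function on $\R^d$ which is $O(\prod_i(1+|u_i|)^{-2})$, and suppose that its spectrum, the support of $\hat g(\xi)=\int g(u)e^{-2\pi i\xi\cdot u}du$, lies in $[-1,1]^d$. Put $\langle y,g\rangle=m^{-d}\sum_{|j|<m}\hat g(j/m)y_j$. Poisson summation and the definition of $\hat g$ give
\begin{equation}\label{eq:poisson}
\langle Az,g\rangle=\sum_{t\in\Z^d}z_t\,g(t/F),\qquad |\langle e,g\rangle|\le\norm g_{L^1}\norm e_* .
\end{equation}

Let $S$ and $T$ be $(\ell,R)$-regular with $R\ge1$. Join two points of $S\cup T$ if their distance is at most $F/(2\ell)$, and call the connected components \emph{clusters}. A connected set of $2\ell+1$ points would fit in a cube of side $F$. Hence each cluster has at most $2\ell$ points and diameter less than $F$, and its points are distinct modulo $n$.

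The first lemma says that the data control the moments of each cluster separately. The device of splitting a regular set into separated sets and multiplying the corresponding interpolants is taken from \cite{MC}.

\begin{lemma}\label{lem:local}
There is $R_0=C_d\,\ell\ge4$, with $C_d$ depending only on $d$, with the following property. Let $S,T$ be $(\ell,R_0)$-regular, let $z$ be supported in $S\cup T$, and let $t_0$ belong to a cluster $G$. Then for every polynomial $p$ of degree at most $2\ell$,
\[
\Big|\sum_{t\in G}z_t\,p\Big(\frac{t-t_0}F\Big)\Big|\le C\norm p\,\norm{Az}_* .
\]
\end{lemma}

\begin{proof}
Work in the variable $u=(t-t_0)/F$, and let $Z$ be the image of $S\cup T$. Then $G\subset[-1,1]^d$. Put $\rho=R_0/2$. Each point of $Z$ has at most $2\ell-1$ others within distance $\rho$. Greedy coloring therefore splits $\{\lambda\in Z:|\lambda|>\rho\}$ into $2\ell$ sets $\Lambda$, each with mutual distances greater than $\rho$.

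Fix a real Schwartz function $K_0$ with spectrum in $[-\frac12,\frac12]^d$, positive on $[-1,1]^d$, with $K_0(0)=1$. Let $K=K_0(\cdot/2\ell)$. If $C_d$ is large enough, the decay of $K_0$ gives
\[
\sum_{\lambda\in\Lambda,\ |\lambda-u|\ge\rho/2}|K(u-\lambda)|\le\tfrac14\qquad\text{for all }u\in\R^d.
\]
A Neumann series on bounded sequences now yields coefficients $|c_\lambda|\le\frac43$ such that $\phi_\Lambda=1-\sum_{\lambda\in\Lambda}c_\lambda K(\cdot-\lambda)$ vanishes on $\Lambda$. This function is at least $\frac23$ on $[-1,1]^d$, and it and each of its derivatives are bounded independently of $\Lambda$. Thus $\phi=K_0\prod_\Lambda\phi_\Lambda$ has spectrum in $[-1,1]^d$, satisfies $|\phi|\le C|K_0|$, is at least $c$ on $[-1,1]^d$, and vanishes at all points of $Z$ with $|\lambda|>\rho$.

Let $P$ be the tensor product polynomial that interpolates $1/\phi$ on the product of the coordinate projections of $G$. Its Newton coefficients are divided differences, which are bounded by derivatives of $1/\phi$ on $[-1,1]^d$. So $\norm P\le C$. Next put
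\[
\psi(u)=\prod_{\lambda\in Z\setminus G,\ |\lambda|\le\rho}\norm{u-\lambda}_2^2,\qquad
\chi=1-\prod_{\lambda\in G}\Big(1-\frac{\psi}{\psi(\lambda)}\Big).
\]
Since $G$ is a cluster, $\psi\ge c$ on $G$, and so $\norm\chi\le C$. The polynomial $\chi$ equals $1$ on $G$ and vanishes wherever $\psi$ does.

The function $g=\phi P\chi p$ equals $p$ on $G$ and vanishes on $Z\setminus G$. Its spectrum lies in $[-1,1]^d$, and $\norm g_{L^1}\le C\norm p$. Apply (\ref{eq:poisson}) to $g(\cdot-t_0/F)$.
\end{proof}

To pass to one dimension we project along integer directions, as is often done in this subject (see for instance \cite{DB}). Let
\[
\D=\{(1,b,\dots,b^{d-1}):b=1,\dots,d\ell^2\}.
\]

\begin{lemma}\label{lem:dir}
Given at most $\ell^2$ vectors $\xi\in\R^d$, there is $v\in\D$ with $|v\cdot\xi|\ge c|\xi|$ for all of them.
\end{lemma}

\begin{proof}
Any $d$ values of $b$ give an invertible Vandermonde matrix. For small $c$, each $\xi$ therefore excludes at most $d-1$ values of $b$.
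\end{proof}

All our probability bounds rest on one estimate. Let $U\subset\R$ be finite, and let $(a_u)_{u\in U}$ be independent with densities at most $\kappa$. Let $f_u$ be real numbers that are nonzero on a set $U_s\subset U$ of size $s$. Then
\begin{equation}\label{eq:small}
\Pr\Big\{\Big|\sum_{u\in U}a_uf_uu^i\Big|\le\tau_i\ \text{ for }0\le i<s\Big\}
\le\frac{(2\kappa)^s\,\tau_0\cdots\tau_{s-1}}{\prod_{u\in U_s}|f_u|\ \prod_{u<u'\text{ in }U_s}|u-u'|}.
\end{equation}
To see this, condition on the variables outside $U_s$. The denominator is the Jacobian of the $s$ linear forms in the remaining variables.

\section{Noisy support identification}

Given a bound $\eps$ on the noise, consider the $\ell_0$ problem over real vectors
\begin{equation}\label{eq:P0}
\min_{x'}|\supp x'|\qquad\text{s.t.}\qquad\norm{y-Ax'}_*\le\eps,\quad\supp x'\text{ is $(\ell,R_0)$-regular}.
\end{equation}
The last constraint is redundant when $\ell=k$ and $m>R_0$. We call $x$ \emph{$\eps$-identifiable} if, for every $e$ with $\norm e_*\le\eps$, every minimizer of (\ref{eq:P0}) has the same support as $x$. In particular the noise may depend on $x$. A failure of identifiability produces approximate integer relations.

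\begin{lemma}\label{lem:relation}
Let $T=\supp x$ be $(\ell,R_0)$-regular and $N$-separated, and suppose that $x$ is not $\eps$-identifiable. Then there are $t_0\in T$, a set $T_0\subset T$ of points within distance $F$ of $t_0$, a direction $v\in\D$, and sets $U,V\subset\Z\cap[-CF,CF]$ with the following properties.
\begin{enumerate}
\item The map $t\mapsto v\cdot(t-t_0)$ is a bijection from $T_0$ to $U$, and distinct points of $U$ are at least $cN$ apart.
\item The sets $U$ and $V$ have the same size $h\le\ell$, and $U'=U\setminus V$ is not empty.
\item If $a_u=x_t$ for corresponding points $u$ and $t$, and $q(X)=\prod_{w\in V}(X-w)$, then
\begin{equation}\label{eq:relation}
\Big|\sum_{u\in U'}a_u\,q(u)\,u^i\Big|\le C\eps F^{h+i},\qquad0\le i\le\ell.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x$ is feasible, there is $x'$ with regular support $S\ne T$ such that $|S|\le|T|$ and $\norm{A(x-x')}_*\le2\eps$. The clusters, taken modulo $n$, partition $S\cup T$. Among those in which $S$ and $T$ differ, there must be a cluster $G$ with $|S\cap G|\le|T\cap G|$. It contains a point $t_0\in T\setminus S$. Let $T_0=T\cap G$.

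Apply Lemma \ref{lem:dir} to the differences of points of $T_0$ and to the vectors $t-t_0$ with $t\in S\cap G$. Up to sign there are at most $\ell(\ell+1)/2\le\ell^2$ nonzero vectors in this list. We obtain $v$ and $U\ni0$ as in 1), and the set $v\cdot((S\cap G)-t_0)$ does not contain $0$. Enlarge this set by nonzero integers in $[-CF,CF]$ to a set $V$ of size $|U|$. Finally apply Lemma \ref{lem:local} to $z=x-x'$ and
\[
p(u)=(v\cdot u)^i\prod_{w\in V}(v\cdot u-w/F).
\]
This polynomial has $\norm p\le C$ and annihilates the contribution of $x'$. Multiplying by $F^{h+i}$ gives (\ref{eq:relation}).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $T$ be any $(\ell,R_0)$-regular, $N$-separated set of $k$ points. Let the amplitudes $(x_t)_{t\in T}$ be independent with densities at most $\kappa$, and define $\eps_*$ by (\ref{eq:star}). Then $x$ is $\eps$-identifiable except with probability at most
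\[
C\,k\,(\log F)^\ell\,\frac{\kappa\eps}{\eps_*}.
\]
When $x$ is $\eps$-identifiable and $\norm e_*\le\eps$, every minimizer $\hat x$ of (\ref{eq:P0}) satisfies $\norm{\hat x-x}_\infty\le C\Delta^{-(\ell-1)}\eps$.
\end{theorem}

\begin{proof}
We may assume that $\kappa\eps\le\eps_*$. There are at most $Ck$ choices of $t_0,T_0,v$ and $U'$ in Lemma \ref{lem:relation}. Fix one, and let $h'=|U'|$. What remains to be chosen is the set $V'=V\setminus U$, which also has $h'$ elements. By the separation of $U$,
\begin{equation}\label{eq:qlow}
|q(u)|\ge cN^h\prod_{w\in V'}\frac{|u-w|}N,\qquad u\in U'.
\end{equation}

Let $s_*$ attain the maximum in (\ref{eq:star}), and put $s=\min(s_*,h')$. Let $U_s$ consist of the $s$ points of $U'$ at which the right side of (\ref{eq:qlow}) is largest. The geometric mean of that side over $U_s$ is at least its geometric mean over $U'$. Exchanging the products over $u$ and $w$, we get
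\[
\prod_{u\in U_s}|q(u)|\ge cN^{hs}\prod_{w\in V'}\omega(w)^s,\qquad
\omega(w)=\prod_{u\in U'}\Big(\frac{|u-w|}N\Big)^{1/h'}.
\]
The Vandermonde product of $U_s$ is at least $cN^{s(s-1)/2}$. Since $\Delta\le1$ and $h\le\ell$, estimate (\ref{eq:small}) bounds the probability of (\ref{eq:relation}) by
\begin{equation}\label{eq:oneV}
C\Big(\frac{\kappa\eps}{\Delta^{\ell+(s-1)/2}}\Big)^s\prod_{w\in V'}\omega(w)^{-s}.
\end{equation}

This bound factors over the points of $V'$, so we can sum over them one at a time. Put $\delta=\dist(w,U')/N$. If $\delta\ge1$, then $\omega(w)^s\ge\delta^s\ge\delta$. If $\delta<1$, every point of $U'$ other than the nearest is at distance at least $cN$ from $w$, and $\omega(w)^s\ge c\delta^{s/h'}\ge c\delta$. Hence
\[
\sum_{w\in\Z\setminus U,\ |w|\le CF}\omega(w)^{-s}\le CN\log F.
\]
The sum of (\ref{eq:oneV}) over all $V'$ is therefore at most
\[
C(\log F)^\ell\Big(\frac{\kappa\eps}{\Delta^{\ell+(s-1)/2}N^{-h'/s}}\Big)^s.
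\]
We have $s\le s_*$ and $h'/s\le\ell/s_*$, so the denominator is at least $\eps_*$. As $s\ge1$, the probability bound follows.

For the last claim, $z=\hat x-x$ is supported in $T$ and $\norm{Az}_*\le2\eps$. Given $t_0\in T$, apply Lemma \ref{lem:local} with $S=T$ and
\[
p(u)=\prod_{t\in G\setminus\{t_0\}}\Big(1-\frac{Fu_{i(t)}}{(t-t_0)_{i(t)}}\Big),
\]
where $i(t)$ is a coordinate in which $t-t_0$ is largest in absolute value. This polynomial isolates $z_{t_0}$, and $\norm p\le(2/\Delta)^{\ell-1}$.
\end{proof}

For $N=1$ we have $\eps_*=F^{-\ell}$. Most of the gain survives on much finer grids. If $N=\Delta^{-\zeta}$ with $0<\zeta\le\ell/2$, the choice $s=\lceil\sqrt{2\zeta\ell}\,\rceil$ gives
\[
\eps_*\ge\Delta^{\ell+\sqrt{2\zeta\ell}}.
\]
So any fixed polynomial refinement of the grid leaves the exponent at $\ell+O(\sqrt\ell)$. The theorem also applies to arbitrary amplitudes after independent uniform perturbations of width $1/\kappa$.

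At the cost of one half in the exponent, the support may be chosen by an adversary who knows the amplitudes.

\begin{theorem}\label{thm:uniform}
Fix $d,\ell,k$. For Lebesgue almost every $a\in\R^k$ there is $\theta(a)>0$ with the following property. For all $m$ and $n$, every $x$ with $(\ell,R_0)$-regular support whose nonzero entries are $a_1,\dots,a_k$ is $\eps$-identifiable whenever
\[
\eps\le\theta(a)\,F^{-\ell-1/2}/\log F .
\]
\end{theorem}

\begin{proof}
Let $a$ be uniform in a unit cube of $\R^k$, and let $0<\theta\le1$. It suffices to show that the property holds with constant $\theta$ outside an event of probability $Ck^\ell\theta$.

Suppose that it fails for some $F$ with $2^\nu\le F<2^{\nu+1}$, where $\nu\ge1$. Apply Lemma \ref{lem:relation}, and translate $U$ and $V$ so that $\min U'=0$. Put $D=\max U'$. The translation is at most $CF$, so (\ref{eq:relation}) still holds with a larger constant. Thus
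\begin{equation}\label{eq:two}
\Big|\sum_{u\in U'}a_uq(u)\Big|\le\frac{C\theta\,2^{-\nu/2}}\nu,\qquad
\Big|\sum_{u\in U'}a_uq(u)\,u\Big|\le\frac{C\theta\,2^{\nu/2}}\nu .
\end{equation}
If $D=0$, then some entry of $a$ is at most $C\theta$ in absolute value, because $q(0)$ is a nonzero integer. This has probability at most $Ck\theta$.

If $D\ge1$, then $h\ge2$. Fix $\nu,h,D,U',V$ and the assignment of entries of $a$ to the points of $U'$. By (\ref{eq:small}) with $U_2=\{0,D\}$, the probability of (\ref{eq:two}) is at most $C\theta^2/(\nu^2D\,|q(0)q(D)|)$. Moreover
\[
\sum_V\frac1{|q(0)q(D)|}\le\Big(\sum_{w\in\Z\setminus\{0,D\}}\frac1{|w(w-D)|}\Big)^h\le\Big(\frac{C\log2D}D\Big)^h.
\]
There are at most $CD^{h-2}$ sets $U'$ and at most $k^\ell$ assignments. The total probability is at most
\[
Ck^\ell\theta^2\sum_{\nu\ge1}\nu^{-2}\sum_{D\ge1}D^{-3}(\log2D)^\ell\le Ck^\ell\theta^2.\qedhere
\]
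\end{proof}

We now show that (\ref{eq:star}) is the true threshold, even for positive amplitudes and random noise.

\begin{theorem}\label{thm:lower}
Suppose that $\Delta\le c$ and $\eps\ge C\eps_*$. For every estimator there is an $N$-separated set $T$ of $\ell$ points such that, with amplitudes independent and uniform on $[1,2]$, the estimator fails to return $T$ with probability at least $\frac12$. This holds for a suitable signal-dependent noise with $\norm e_*\le\eps$. It also holds for white complex Gaussian noise of variance $m^d\eps^2$.
\end{theorem}

\begin{proof}
Let $K$ be a large integer, chosen below in terms of $d$ and $\ell$. The constants inside this proof do not depend on $K$. Put $\delta=K\Delta$, and assume that $\Delta$ is so small that $(2\ell+1)\delta\le1$. Draw $T$ on the first coordinate axis by choosing its $i$-th point uniformly among the integers in $[2iKN,(2i+1)KN)$, independently for $1\le i\le\ell$. There are $(KN)^\ell$ equally likely supports. It suffices to bound the average probability of success.

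The moments $\mu_i=\sum_{t\in T}x_t(t/F)^i$, $0\le i<2\ell$, lie in $[0,C\delta^i]$. Tile $\R^{2\ell}$ by cubic cells of side $\tau=c'\eps$, where $c'$ is a small constant. The moment vector can visit at most
\[
C\prod_{i<2\ell}\max(1,\delta^i/\tau)
\]
cells. The indices $i<\ell$ with $\delta^i>\tau$ form an initial segment, and the nodes $t/F$ are at least $\delta$ apart. By the Jacobian argument of (\ref{eq:small}), any given cell has probability at most $C\prod_{i<\ell}\min(1,\tau/\delta^i)$ conditionally on $T$. An estimator that sees only the cell therefore succeeds with probability at most
\[
\frac C{(KN)^\ell}\prod_{i=\ell}^{2\ell-1}\max\Big(1,\frac{\delta^i}\tau\Big)
=\frac C{(KN)^\ell}\max_{0\le s\le\ell}\Big(\frac{\delta^{\ell+(s-1)/2}}\tau\Big)^s
\le\frac C{K^\ell}+C\max_{1\le s\le\ell}\Big(\frac{K^{2\ell}\eps_*}\tau\Big)^s.
\]
This is at most $\frac14$ if we take first $K$ and then $\eps/\eps_*$ large enough.

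Now consider two signals in the same cell. Together they have at most $2\ell$ nodes $t/F$, all in $[0,1]$. On these nodes the function $u\mapsto e^{2\pi i j_1u/m}$ agrees with a polynomial $p$ of degree less than $2\ell$, and $\norm p\le C$ by Newton's formula. So the noiseless data of the two signals differ by at most $C\tau$ in each entry.

Fix one reference signal in each visited cell. For small $c'$, a noise with $\norm e_*\le\eps$ turns the data of any signal into those of its reference, and the estimator then sees only the cell. Under Gaussian noise, replacing a signal by its reference changes the law of $y$ by at most $C\tau/\eps\le\frac14$ in total variation. In both cases the probability of success is at most $\frac12$.
\end{proof}

\section{Integer subspace identification}

Problem (\ref{eq:P0}) searches over all supports. To obtain an algorithm we return to the selection rule of \cite{DNN}. In dual form, that rule keeps a grid point when all the polynomials in the null space of a Hankel matrix vanish there. We build the matrix from local moments and replace its null space by a family of short \emph{integer} vectors.

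In this section $|x_t|\le1$ for all $t$, $\norm e_*\le\eps\le1$, and $T$ is $(\ell,2J)$-regular, where
\[
J=\lceil\log(1/\eps)\rceil+2\ell+d+27.
\]
For an arbitrary $k$-sparse vector one may take $\ell=k$, provided that $m>2J$. Define the window
\[
W(u)=\prod_{i=1}^d\sinc(u_i/J)^{2J},\qquad\sinc\xi=\frac{\sin\pi\xi}{\pi\xi}.
\]
Its spectrum lies in $[-1,1]^d$. The inequality $\sinc\xi\ge1-(\pi\xi)^2/6$ shows that $W\ge2^{-d}$ on $[-2,2]^d$.

Fix a center $o\in\Z^d$, and put $u_t=(t-o)/F$. The set $T_o=\{t\in T:|u_t|\le J\}$ has at most $\ell$ points. For polynomials $p$ of degree at most $3\ell$, let
\[
L(p)=\sum_{t\in T_o}x_tW(u_t)p(u_t).
\]
Its empirical version $\tilde L$ is the linear functional defined on monomials as follows. With $g_\alpha(u)=W(u)u^\alpha$, the number $\tilde L(u^\alpha)$ is a dyadic rational within $\eps$ of $\mathrm{Re}\,\langle y,g_\alpha(\cdot-o/F)\rangle$. It can be computed in polynomial time, since $\hat g_\alpha$ is a multiple of a derivative of a tensor product B-spline.

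\begin{lemma}\label{lem:moments}
Put $\eta=J^{3\ell+d+2}\eps$. Then $|\tilde L(p)-L(p)|\le\eta\norm p$ whenever $\deg p\le3\ell$.
\end{lemma}

\begin{proof}
It suffices to treat $p=u^\alpha$. Since $|\xi\sinc\xi|\le1$ and $\int\sinc^2=1$, we have $\norm{g_\alpha}_{L^1}\le J^{3\ell+d}$. By (\ref{eq:poisson}), the noise contributes at most $J^{3\ell+d}\eps$.

For an integer $i\ge1$, the shell $iJ<|u|\le(i+1)J$ contains at most $\ell(i+1)^d$ of the points $u_t$. On this shell
\[
|g_\alpha(u)|\le\Big(\frac J{\pi|u|}\Big)^{2J}|u|^{3\ell}\le\eps J^{3\ell}i^{-d-2}.
\]
So the spikes outside $T_o$ contribute at most $2^{d+1}\ell J^{3\ell}\eps$. These two terms and the rounding error add up to at most $\eta$.
\end{proof}

Let $\D'$ consist of $\D$ and the coordinate vectors, and let $B=\max_{v\in\D'}\norm v_1$. Fix $v\in\D'$. For an integer polynomial $r(X)=\sum_{i\le\ell}r_iX^i$, put $r_v(u)=F^{-\ell}r(Fv\cdot u)$ and
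\begin{equation}\label{eq:norm}
\norm r_{o,v}^2=\sum_{i=0}^\ell\big(r_iF^{i-\ell}\big)^2+\eta^{-2}\sum_{\deg u^\alpha\le2\ell}\tilde L(u^\alpha r_v)^2.
\end{equation}
This makes $\Z^{\ell+1}$ a Euclidean lattice. When $d=1$, the second sum is the squared length of the Hankel matrix $(\tilde L(u^{\alpha+i}))_{\alpha,i}$ applied to the scaled coefficients of $r$.

The annihilating polynomial $q(X)=\prod_{t\in T_o}(X-v\cdot(t-o))$ is a short vector of this lattice. Indeed $L(u^\alpha q_v)=0$, while both $\norm{q_v}$ and $\sum_i|q_i|F^{i-\ell}$ are at most $(2BJ)^\ell$. Lemma \ref{lem:moments} gives
\[
\norm q_{o,v}\le M:=(3\ell)^d(2BJ)^\ell.
\]
We select a family of short vectors in one of two ways.
\begin{itemize}
\item \emph{Enumeration.} Take all products $r$ of at most $\ell$ factors $X-w$, with $w\in\Z$ and $|w|\le BJF$, that satisfy $\norm r_{o,v}\le M$.
\item \emph{Reduction.} Compute an LLL-reduced basis $b_0,\dots,b_\ell$ of the lattice, with Gram--Schmidt vectors $b_i^*$. Take $b_0,\dots,b_I$, where $I$ is the last index with $\norm{b_I^*}_{o,v}\le M$.
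\end{itemize}
We use two facts from \cite{LLL}: a reduced basis can be computed in polynomial time, and it satisfies $\norm{b_{i'}}_{o,v}\le2^{\ell/2}\norm{b_i^*}_{o,v}$ for $i'\le i$. A lattice vector whose last nonzero coordinate in this basis has index $i$ is at least as long as $b_i^*$. Therefore $I$ exists, and $q$ lies in the span of $b_0,\dots,b_I$.

In both cases, then, the selected polynomials have norm at most $2^{\ell/2}M$ and their span contains $q$. Let $\Omega_{o,v}$ be the set of their common integer zeros. Every such zero is a zero of $q$, so
\begin{equation}\label{eq:sound}
\Omega_{o,v}\subset v\cdot(T_o-o).
\end{equation}
It remains to show that no spike near the center is lost. For reduction this requires the following inequality, which determines the exponent. We write $\xi_+=\max(\xi,0)$.

\begin{lemma}\label{lem:exponent}
Let $b=\sqrt{\ell^2+(\ell+1)^2}-(\ell+1)$. If $1\le h\le\ell$ and $\gamma_1\ge\dots\ge\gamma_h\ge0$, then
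\[
E:=\sum_{i=1}^h\Big[\min(\gamma_i,\ell-h+i)-(\gamma_i+b+1-i)_+\Big]\le0.
\]
\end{lemma}

\begin{proof}
Note that $b>0$ and $(\ell-b)^2=2b(b+1)$. As a function of $\gamma_i$, the $i$-th term is nondecreasing up to $i-1-b$ and nonincreasing afterwards. The indices with $\gamma_i>i-1-b$ form a segment $1,\dots,s$ with $s\ge1$. Put $\gamma_{h+1}=0$ and $\lambda=\max(\gamma_{s+1},s-1-b)\ge0$. For every $i\le h$, the number $\lambda$ lies between $\gamma_i$ and $i-1-b$. Replacing each $\gamma_i$ by $\lambda$ thus does not decrease $E$. After reversing the order of the minima,
\[
E\le\sum_{i=0}^{h-1}f_i,\qquad f_i=\min(\lambda,\ell-i)-(\lambda+b-i)_+ .
\]

If $\lambda+b\ge\ell$, every $f_i$ is nonpositive. Suppose that $\lambda+b<\ell$. Then $f_i\le0$ for $i\le b$ and $f_i\ge0$ for $b<i<\ell$, so it is enough to bound the sum with $h=\ell$. For $\xi\ge-1$ we have $\sum_{i\ge0}(\xi-i)_+\ge\xi(\xi+1)/2$, because the left side is the piecewise linear interpolant of the convex right side at the integers. Hence
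\begin{align*}
\sum_{i=0}^{\ell-1}f_i&=\ell\lambda-\sum_{i\ge0}(\lambda-1-i)_+-\sum_{i\ge0}(\lambda+b-i)_+\\
&\le(\ell-b)\lambda-\lambda^2-\frac{b(b+1)}2\le\frac{(\ell-b)^2}4-\frac{b(b+1)}2=0.\qedhere
\end{align*}
\end{proof}

Set $\beta=\ell$ for enumeration. For reduction, set
\[
\beta=\ell+b=\sqrt{2\ell^2+2\ell+1}-1.
\]
This number is less than $\sqrt2\,\ell$, and hence less than $2\ell-1$ for every $\ell\ge2$.

\begin{proposition}\label{prop:complete}
Let the amplitudes be independent in $[-1,1]$ with densities at most $\kappa$. Fix $o$, $v\in\D'$ and $t_0\in T$ with $|t_0-o|\le F$. Except with probability $J^C\kappa\eps F^\beta$, we have $v\cdot(t_0-o)\in\Omega_{o,v}$ for every $e$ with $\norm e_*\le\eps$.
\end{proposition}

\begin{proof}
We may assume that $\theta:=\kappa\eps F^\beta\le1$. Since $\kappa\ge\frac12$, this gives $\log F\le J$. Put $z_0=v\cdot(t_0-o)$.

Let $r$ be a selected polynomial. Its norm (\ref{eq:norm}) is at most $J^C$. Together with Lemma \ref{lem:moments}, this gives
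\begin{equation}\label{eq:coef}
|r_i|\le J^CF^{\ell-i},\qquad|L(p\,r_v)|\le J^C\eps\norm p\quad\text{for }\deg p\le2\ell.
\end{equation}
Let $G$ be the cluster of $t_0$ in $T$, and let $\psi(u)=\prod_{t\in T_o\setminus G}\norm{u-u_t}_2^2$. Then $\norm\psi\le J^C$. For $t\in G$ we have $|u_t|\le2$ and $W(u_t)\psi(u_t)\ge c$. Put $U=v\cdot(G-o)\subset\Z\cap[-CF,CF]$ and
\[
a_z=\sum_{t\in G,\ v\cdot(t-o)=z}x_tW(u_t)\psi(u_t),\qquad z\in U.
\]
These variables are independent, with densities at most $C\kappa$. For $i<|U|$ the polynomial $p=(v\cdot u)^i\psi$ has degree at most $2\ell$, so (\ref{eq:coef}) yields
\begin{equation}\label{eq:short}
\Big|\sum_{z\in U}a_z\,r(z)\,z^i\Big|\le J^C\eps F^{\ell+i},\qquad0\le i<|U|.
\end{equation}
These inequalities do not involve the noise. We bound the probability that they hold for some eligible $r$ with $r(z_0)\ne0$.

\emph{Enumeration.} By (\ref{eq:small}) with $U_1=\{z_0\}$, a given $r$ satisfies (\ref{eq:short}) with probability at most $J^C\theta/|r(z_0)|$. The sum of $1/|r(z_0)|$ over the candidate products is at most
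\[
\Big(1+\sum_{w\ne z_0,\ |w|\le BJF}\frac1{|w-z_0|}\Big)^\ell\le J^C.
\]

\emph{Reduction.} Now $r$ may be any integer polynomial that obeys the coefficient bounds in (\ref{eq:coef}). The event (\ref{eq:short}) depends only on the vector of values $(r(z))_{z\in U}$, so we count these vectors. List the points of $U$ where $r$ does not vanish as $z_1,\dots,z_h$, in decreasing order of $|r|$. Here $h\ge1$. Define $\gamma_1\ge\dots\ge\gamma_h\ge0$ by letting $F^{\gamma_i}$ be the power of two with
\[
F^{\gamma_i}\le|r(z_i)|<2F^{\gamma_i}.
\]
Call the list $(z_i,\gamma_i)_{i\le h}$ the type of $r$. Since $|r(z)|\le J^CF^\ell$ on $U$ and $\log F\le J$, there are at most $J^C$ types.

Fix a type, and choose the values in the order $r(z_h),\dots,r(z_1)$. There are at most $2F^{\gamma_i}$ possibilities for $r(z_i)$. Given the values already chosen, $r(z_i)$ is also determined by the divided difference $r[z_i,\dots,z_h]$. The corresponding divided difference of $X^\nu$ is the complete symmetric polynomial of degree $\nu-(h-i)$ in the nodes, or zero if this degree is negative. So $r[z_i,\dots,z_h]$ is an integer, and by (\ref{eq:coef}) its size is at most $J^CF^{\ell-h+i}$. The number of value vectors of this type is therefore at most
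\[
J^C\prod_{i=1}^hF^{\min(\gamma_i,\ \ell-h+i)}.
\]

Let $1,\dots,s$ be the indices with $\gamma_i+b+1-i>0$, so that $s\ge1$. Apply (\ref{eq:small}) with $U_s=\{z_1,\dots,z_s\}$, whose Vandermonde product is at least $1$. Each value vector satisfies (\ref{eq:short}) with probability at most
\[
J^C\prod_{i=1}^s\kappa\eps F^{\ell+i-1-\gamma_i}=J^C\theta^s\prod_{i=1}^hF^{-(\gamma_i+b+1-i)_+}.
\]
Each type thus contributes at most $J^C\theta F^E$, and $E\le0$ by Lemma \ref{lem:exponent}. Summing over the types completes the proof.
\end{proof}

Algorithm \ref{alg:main} assembles these tests. The coordinate directions select a superset of the spikes near each center, and the directions in $\D$ prune it.

\begin{algorithm}[ht]
\caption{Integer superset selection and pruning}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} data $y$, grid size $n$, parameter $\ell$, noise bound $\eps$
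\FOR{each center $o\in(\lfloor F\rfloor\Z)^d\cap[0,n)^d$}
\STATE \textbf{localize:} compute $\tilde L(u^\alpha)$ for all monomials of degree at most $3\ell$
\STATE \textbf{identify:} for each $v\in\D'$, compute $\Omega_{o,v}$ by enumeration or by reduction
\STATE \textbf{select:} $\Omega_o\leftarrow\{t:|t-o|\le F,\ v\cdot(t-o)\in\Omega_{o,v}\text{ for each coordinate vector }v\}$
\STATE \textbf{prune:} delete $t$ from $\Omega_o$ if $v\cdot(t-o)\notin\Omega_{o,v}$ for some $v\in\D$
\ENDFOR
\STATE \textbf{output:} $\hat T=\bigcup_o\Omega_o$ modulo $n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $T$ be any $(\ell,2J)$-regular set of $k$ points, and let the amplitudes be independent in $[-1,1]$ with densities at most $\kappa$. For every $e$ with $\norm e_*\le\eps$, Algorithm \ref{alg:main} returns a subset of $T$. It returns exactly $T$ for all such $e$, except with probability at most
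\[
k\,J^C\,\kappa\,\eps\,F^\beta,
\]
where $\beta=\ell$ with enumeration and $\beta=\sqrt{2\ell^2+2\ell+1}-1$ with reduction.

For fixed $d$ and rational input, the running time with reduction is polynomial in $\ell$, $\log n$ and the bit length of $(y,\eps)$. With enumeration it is at most $(3BJF)^\ell$ times such a polynomial.
\end{theorem}

\begin{proof}
Suppose that $t\notin T$, and let $o$ be any center. By Lemma \ref{lem:dir} there is $v\in\D$ with $v\cdot(t-t')\ne0$ for all $t'\in T_o$. By (\ref{eq:sound}), $t$ does not survive pruning at $o$. Hence $\hat T\subset T$.

Every $t\in T\cap[0,n)^d$ is within distance $F$ of some center. Apply Proposition \ref{prop:complete} at that center for each $v\in\D'$, and take a union bound over $t$ and $v$.

There are at most $(2m+1)^d$ centers and $d\ell^2+d$ directions. Each lattice has rank $\ell+1$ and a rational Gram matrix of polynomial bit length. Common integer zeros are found by factoring one selected polynomial, which takes polynomial time \cite{LLL}, and testing its integer roots on the others. By (\ref{eq:sound}), each superset has at most $\ell^d$ points. Enumeration examines at most $(2BJF+2)^\ell\le(3BJF)^\ell$ products for each center and direction.
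\end{proof}

For example, fix $d,\ell,k,\kappa$ and take $\eps=F^{-\sqrt2\,\ell}$. Then $J=O(\log F)$, and the failure probability with reduction tends to zero as $F\to\infty$. For $\ell\ge2$ this noise level exceeds the minimax threshold $F^{-(2\ell-1)}$ by a power of $F$. Once $T$ is known, the amplitudes follow by applying $\tilde L$ to Lagrange polynomials on $T_o$, formed as in the proof of Theorem \ref{thm:upper}. By Lemma \ref{lem:moments}, the error is at most $J^C\Delta^{-(\ell-1)}\eps$.

\section{Conclusion}

For typical real amplitudes on a grid, the exponent of super-resolution is $\ell$, in every dimension, and formula (\ref{eq:star}) describes how the advantage changes as the grid is refined. The results assume that the spikes lie exactly on the grid. Their constants depend on $\ell$ and $d$ and have not been optimized, and the algorithm needs regularity on a logarithmically larger window than the $\ell_0$ estimator does. Whether the exponent $\ell$ can be reached in time polynomial in $\ell$ remains open.

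\end{document}
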